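\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hyp}[1]{\ensuremath{(\mathbf{#1})}}

\title[A short proof of approximate controllability]{A Short Proof of Approximate Controllability for Nonautonomous Parabolic Integrodifferential Equations with State-dependent Delay and Bounded Nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

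\begin{document}

\begin{abstract}
Diop, Elghandouri and Ezzinbi proved that a nonautonomous parabolic integrodifferential equation with state-dependent delay inherits approximate controllability from its linear part. They assume a compact evolution system, a differentiable memory kernel, a bounded Carath\'eodory-type nonlinearity and a commutation condition. We give a short proof of their theorem. The memory term is removed by inverting one Volterra operator, and the control is a convex combination of finitely many controls chosen in advance. No duality mapping, Gramian or weak limit is used, so the state and control spaces may be arbitrary Banach spaces.
\end{abstract}
\maketitle

\section{Introduction}\label{s1}

Integrodifferential equations describe evolutions whose rate of change depends on the accumulated past. A standard model is heat conduction in a material with memory \cite{Pruss},
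\[
\partial_t z(t,\xi)=\Delta z(t,\xi)+\int_0^t C(t,s)\Delta z(s,\xi)\,ds+f(t,\xi).
\]
A second kind of memory appears when the reaction term acts after a lag determined by the state itself. Because parabolic equations are smoothing, one does not expect a control to reach every final state. One asks instead whether the reachable states are dense. This property is approximate controllability.

A widely used approach regularizes the controllability Gramian. In \cite{Mahmudov}, Mahmudov developed it for semilinear equations, using the duality mapping when the state space is a reflexive Banach space. In \cite{Fu}, Fu treated nonautonomous equations with state-dependent delay in Hilbert spaces. For later results in reflexive spaces, see \cite{JAM,RMA}. In \cite{DEE}, Diop, Elghandouri and Ezzinbi applied the approach to
\begin{equation}\label{eq}
\left\{\begin{aligned}
x'(t)&=-A(t)x(t)+\int_0^tG(t,s)x(s)\,ds+F(t,x_{\rho(t,x_t)})+Bu(t),&& t\in[0,\tau],\\
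x(t)&=\phi(t),&& t\le 0 .
\end{aligned}\right.
\end{equation}
Here $A(t)$ and $G(t,s)$ are linear operators in a Banach space $X$ with common domain $D(A)$, the operator $B$ is bounded from a Banach space $E$ to $X$, and $x_t(\theta)=x(t+\theta)$ for $\theta\le0$. Their main result, \cite[Theorem 5.1]{DEE}, says that \eqref{eq} is approximately controllable if its linear part is, $F$ is bounded, the evolution system of $-A(t)$ is compact, and the regularity and commutation assumptions recalled below hold. They take $X$ separable and reflexive with uniformly convex dual, and $E$ a separable Hilbert space.

We prove this theorem, with no restriction on the Banach spaces $X$ and $E$, in two steps.
\begin{enumerate}
\item The Duhamel operators $V$ and $W$ of the linear equations with and without memory satisfy $V=W(I+\cP)^{-1}$, where $\cP$ is a Volterra operator with bounded kernel. So $V$ is compact because $W$ is. This replaces the separate results on compactness, smoothing and the approximate evolution law of the resolvent operator \cite[Theorem 2.13, Lemma 2.14, Theorem 2.15]{DEE}, and the representation \cite[Lemma 2.11]{DEE} on which they rest.
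\item The contribution of $F$ to the solution therefore lies in a compact set that does not depend on the control. Finitely many controls compensate, up to $\varepsilon$, for all points of this set, and Schauder's theorem picks a convex combination of them. This replaces the duality mapping, the Minty--Browder argument for the regularized Gramian, and the final passage to a weak limit \cite[Section 2.4, Theorems 3.6 and 5.1]{DEE}.
\end{enumerate}
No result of \cite{DEE} is used. Beyond basic functional analysis, we quote only the existence theorems for the resolvent operator and the evolution system, which are needed to state the problem, and the moment inequality.

Both steps draw on earlier ideas. Identity \eqref{id} below is that of \cite[Lemma 2.12]{DEE}, and comparisons of this kind go back to \cite{DGS} in the autonomous case. We give it a short complete proof and then invert it. The second step follows the strategy of Seidman \cite{Seidman} and Naito and Seidman \cite{NS}, who regard the nonlinearity as a given forcing term, control the resulting affine equation, and close the argument with a fixed point. The weights in Lemma \ref{select} are those of the classical Schauder projection. Another short method, used in \cite{BG} and in \cite{HP}, where it is attributed to Wang, lets the control act only on a small final interval. It requires the linear part to be controllable on such intervals, which the present assumptions do not imply (Remark \ref{last}).

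We write $\|\cdot\|$ for the norm of $X$ and for operator norms, $\cL(\cdot,\cdot)$ for spaces of bounded operators, and $L^p(X)$ for the Bochner space $L^p([0,\tau];X)$. We put $T=\{(t,s):0\le s\le t\le\tau\}$ and $a^+=\max(a,0)$. The letter $c$ denotes constants that depend only on the linear data and may change from line to line.

Section \ref{s2} sets out the framework and carries out the first step. Section \ref{s3} selects controls for the linear part, and Section \ref{s4} constructs mild solutions. Section \ref{s5} deduces the theorem. Section \ref{s6} gives an example in a nonreflexive space.

\section{Preliminaries}\label{s2}

\subsection{Resolvent operators}

Let $Y$ be $D(A)$ with the norm $\|w\|_Y=\|w\|+\|A(0)w\|$. Let $\cF$ be the space of bounded uniformly continuous functions $\R^+\to X$ with the supremum norm, and let $D$ be differentiation in $\cF$. Put $(\tilde G(t)w)(s)=G(t+s,t)w$ for $w\in Y$. The following standing assumptions of \cite{DEE} are always in force.
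\begin{enumerate}
\item[\hyp{R_1}] The operators $-A(t)$, $t\ge0$, form a stable family of generators of $C_0$-semigroups in the sense of \cite[Section 5.2]{Pazy}. For $w\in Y$, the maps $t\mapsto A(t)w\in X$ and $t\mapsto\tilde G(t)w\in\cF$ are of class $C^1$.
\item[\hyp{R_2}] $\tilde G:\R^+\to\cL(Y,\cF)$ is continuous.
\item[\hyp{R_3}] $\tilde G(t)$ maps $Y$ into the domain of $D$, and $D\tilde G:\R^+\to\cL(Y,\cF)$ is continuous.
\item[\hyp{C_1}] Each $A(t)$ is closed, and the common domain $D(A)$ is dense.
\item[\hyp{C_2}] For $t\geq0$ and $\operatorname{Re}\lambda\le0$, the operator $\lambda-A(t)$ is invertible, and its inverse has norm at most $K_1/(1+|\lambda|)$.
\item[\hyp{C_3}] $\|(A(t)-A(s))A(r)^{-1}\|\le K_2|t-s|^\gamma$ for all $r,s,t\ge0$, where $0<\gamma\le1$.
\end{enumerate}
The sign in \hyp{C_2} is that of \cite[Section 5.6]{Pazy}, on which \cite{DEE} relies. By \hyp{C_2} and \hyp{C_3}, the norms $\|A(t)w\|$, $t\in[0,\tau]$, are uniformly equivalent to $\|w\|_Y$.

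\begin{thm}[{\cite[Definition 2.2, Theorems 2.3 and 3.7]{Grimmer}}]
Under \hyp{R_1}--\hyp{R_3}, the equation $x'(t)=-A(t)x(t)+\int_0^tG(t,s)x(s)\,ds$ has a unique resolvent operator $R(t,s)\in\cL(X)$. It is bounded and strongly continuous on $T$, and $R(t,t)=I$. For $w\in Y$, the map $s\mapsto R(t,s)w$ is of class $C^1$ and
\begin{equation}\label{back}
\partial_sR(t,s)w=R(t,s)A(s)w-\int_s^tR(t,r)G(r,s)w\,dr .
\end{equation}
\end{thm}

\begin{thm}[{\cite[Chapter 5, Theorem 6.1]{Pazy}}]
Under \hyp{C_1}--\hyp{C_3}, the family $-A(t)$ generates an evolution system $U(t,s)$, strongly continuous on $T$, with $U(s,s)=I$. For $s<t$ we have $U(t,s)X\subset Y$, the strong derivative $\partial_tU(t,s)=-A(t)U(t,s)$ exists and is strongly continuous in $(t,s)$, and
\begin{equation}\label{U}
\|U(t,s)\|\le c,\qquad \|A(t)U(t,s)\|\le\frac{c}{t-s},\qquad \|A(t)U(t,s)A(s)^{-1}\|\le c .
\end{equation}
\end{thm}

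For $f\in L^\infty(X)$ and $t\in[0,\tau]$, define
\[
(Vf)(t)=\int_0^tR(t,s)f(s)\,ds,\qquad (Wf)(t)=\int_0^tU(t,s)f(s)\,ds .
\]

\begin{lem}\label{factor}
There is a bounded operator $\cP$ on $L^\infty(X)$ such that $I+\cP$ is invertible and $V=W(I+\cP)^{-1}$.
\end{lem}

\begin{proof}
By \hyp{R_1}, \hyp{R_2} and the uniform boundedness principle applied to difference quotients, $\tilde G:[0,\tau]\to\cL(Y,\cF)$ is Lipschitz. By \hyp{R_3}, $D\tilde G$ is bounded on $[0,\tau]$. Since $G(r,v)w=(\tilde G(v)w)(r-v)$, the map $G:T\to\cL(Y,X)$ is Lipschitz. From \hyp{C_3} and $A(v)^{-1}-A(s)^{-1}=A(v)^{-1}(A(s)-A(v))A(s)^{-1}$, it follows that
\[
\Gamma(r,v)=G(r,v)A(v)^{-1}
\]
is $\gamma$-H\"older from $T$ to $\cL(X)$.

For $w\in Y$ and $(r,s)\in T$, put
\[
P(r,s)w=-\int_s^rG(r,v)U(v,s)w\,dv=\int_s^r\Gamma(r,v)\,\partial_vU(v,s)w\,dv .
\]
The integrand is bounded by \eqref{U} and is jointly continuous for $s<v\le r$, so $P(\cdot,\cdot)w$ is continuous on $T$. Moreover,
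\[
P(r,s)w=\Gamma(r,s)\big(U(r,s)w-w\big)+\int_s^r\big(\Gamma(r,v)-\Gamma(r,s)\big)\partial_vU(v,s)w\,dv ,
\]
and the last integrand has norm at most $c(v-s)^{\gamma-1}\|w\|$. Thus $\|P(r,s)w\|\le c\|w\|$. By density, $P$ extends to a bounded, strongly continuous family in $\cL(X)$.

Let $w\in Y$. For $s<v<t$, the vector $U(v,s)w$ lies in $Y$ and is differentiable in $X$. The product rule and \eqref{back} give
\[
\frac{d}{dv}\,R(t,v)U(v,s)w=-\int_v^tR(t,r)G(r,v)U(v,s)w\,dr .
\]
Integrating over $[s,t]$ and exchanging the integrals, we get
\begin{equation}\label{id}
U(t,s)w=R(t,s)w+\int_s^tR(t,r)P(r,s)w\,dr .
\end{equation}
By density this holds for all $w\in X$. Take $w=f(s)$ and integrate in $s$. This yields $W=V(I+\cP)$, where $(\cP f)(r)=\int_0^rP(r,s)f(s)\,ds$. Since $\|\cP^n\|\le(c\tau)^n/n!$, the Neumann series inverts $I+\cP$.
\end{proof}

\subsection{Fractional powers and compactness}

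Fix $0<\alpha<1$ and $t_0\in[0,\tau]$, and write $A^\alpha=A(t_0)^\alpha$. Let $X_\alpha$ be $D(A^\alpha)$ with the norm $\|w\|_\alpha=\|A^\alpha w\|$, and let $\cC_\alpha=C([0,\tau];X_\alpha)$ with the supremum norm. The moment inequality \cite[Chapter 2, Theorem 6.10]{Pazy} states that
\begin{equation}\label{moment}
\|w\|_\alpha\le c\,\|w\|^{1-\alpha}\|w\|_Y^\alpha,\qquad w\in Y .
\end{equation}
We label the remaining assumptions as in \cite{DEE}. The first is the following.
\begin{enumerate}
\item[\hyp{H_2}] The operators $U(t,s)$ with $s<t$ are compact.
\end{enumerate}

\begin{thm}\label{compact}
Under \hyp{H_2}, $V$ is a compact operator from $L^\infty(X)$ to $\cC_\alpha$.
\end{thm}

\begin{proof}
By Lemma \ref{factor}, it suffices to prove this for $W$. The last bound in \eqref{U} gives $\|U(t,0)w-w\|\le ct\|w\|_Y$. So the inclusion $Y\to X$ is a norm limit of compact operators, and is compact. By \eqref{moment}, the inclusion $Y\to X_\alpha$ is compact too.

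For $0<\eta<1$, put $(W_\eta f)(t)=\int_0^{(t-\eta)^+}U(t,s)f(s)\,ds$. If $\|f\|_\infty\le1$, the first two bounds in \eqref{U} give
\[
\|(W_\eta f)(t)\|_Y\le \frac c\eta,\qquad \|(W_\eta f)(t')-(W_\eta f)(t)\|\le\frac c\eta\,|t'-t| .
\]
These functions therefore take values in one compact subset of $X_\alpha$, and by \eqref{moment} they are equicontinuous in $X_\alpha$. By the Arzel\`a--Ascoli theorem, $W_\eta:L^\infty(X)\to\cC_\alpha$ is compact.

Finally, \eqref{U} and \eqref{moment} give $\|U(t,s)w\|_\alpha\le c(t-s)^{-\alpha}\|w\|$. Hence
\[
\|(Wf)(t)-(W_\eta f)(t)\|_\alpha\le c\,\eta^{1-\alpha}\|f\|_\infty .
\]
So $W$ maps into $\cC_\alpha$ and is the norm limit of the compact operators $W_\eta$.
\end{proof}

\subsection{Phase space}

Let $\cH$ be a normed space of functions $]-\infty,0]\to X$. Of the phase space axioms in \cite[Section 2.3]{DEE}, we need only the following part of the first two.
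\begin{enumerate}
\item[\hyp{A}] There are constants $\kappa,\kappa'$ with this property. If $x:\,]-\infty,\tau]\to X$ is continuous on $[0,\tau]$ and $x_0\in\cH$, then $t\mapsto x_t$ is a continuous map $[0,\tau]\to\cH$, and
\[
\|x_t\|_{\cH}\le\kappa\sup_{0\le s\le t}\|x(s)\|+\kappa'\|x_0\|_{\cH}.
\]
\end{enumerate}
Let $\cH_\alpha$ be the space of $X_\alpha$-valued $\psi\in\cH$ with $A^\alpha\psi\in\cH$, normed by $\|A^\alpha\psi\|_{\cH}$. Applying \hyp{A} to $x$ and to $A^\alpha x$ shows that it also holds with $(X_\alpha,\cH_\alpha)$ in place of $(X,\cH)$.

The data of \eqref{eq} are a map $F:[0,\tau]\times\cH_\alpha\to X$, a continuous map $\rho:[0,\tau]\times\cH_\alpha\to\,]-\infty,\tau]$, and a history $\phi\in\cH_\alpha$. Let $\Lambda$ be the set of nonpositive values of $\rho$. For the equation to make sense, it is understood that $\phi_t\in\cH_\alpha$ for $t\in\Lambda$. We put
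\[
\cC_\phi=\{x\in\cC_\alpha:x(0)=\phi(0)\},
\]
and extend each $x\in\cC_\phi$ by $\phi$ to negative times. For $x\in\cC_\phi$ and $t\in[0,\tau]$, write
\[
\cN(x)(t)=F(t,x_{\rho(t,x_t)}),\qquad y(t)=R(t,0)\phi(0).
\]

\begin{defn}
A \emph{mild solution} of \eqref{eq} with control $u\in L^2(E)$ is a function $x\in\cC_\phi$ such that
\[
x(t)=y(t)+\int_0^tR(t,s)\big[\cN(x)(s)+Bu(s)\big]\,ds,\qquad t\in[0,\tau].
\]
Equation \eqref{eq} is \emph{approximately controllable} on $[0,\tau]$ if the final values $x(\tau)$ of its mild solutions, over all controls, are dense in $X$.
\end{defn}

As in \cite{DEE}, uniqueness of mild solutions is neither assumed nor asserted.

\section{Controllability of the linear part}\label{s3}

Define the bounded operator $L:L^2(E)\to X$ by $Lu=\int_0^\tau R(\tau,s)Bu(s)\,ds$. When $F=0$, the reachable states form a translate of the range of $L$. Approximate controllability of the linear part is thus the following assumption.
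\begin{enumerate}
\item[\hyp{H_5}] The range of $L$ is dense in $X$.
\end{enumerate}

\begin{lem}\label{select}
Assume \hyp{H_5}. Let $S\subset X$ be nonempty and compact, and let $\varepsilon>0$. There are $u_1,\dots,u_m\in L^\infty(E)$ and a continuous map $q:S\to\operatorname{conv}\{u_1,\dots,u_m\}$ such that $\|Lq(k)-k\|<\varepsilon$ for all $k\in S$.
\end{lem}

\begin{proof}
Since $L^\infty(E)$ is dense in $L^2(E)$, its image under $L$ is dense in $X$. So finitely many open balls of radius $\varepsilon$, with centers $Lu_i$ and $u_i\in L^\infty(E)$, cover $S$. Put
\[
p_i(k)=\big(\varepsilon-\|Lu_i-k\|\big)^+,\qquad q(k)=\frac{\sum_ip_i(k)u_i}{\sum_ip_i(k)} .
\]
The denominator is positive on $S$, so $q$ is continuous. The vector $Lq(k)-k$ is a convex combination of those $Lu_i-k$ whose norm is less than $\varepsilon$.
\end{proof}

\section{Existence of mild solutions}\label{s4}

We make two more assumptions.
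\begin{enumerate}
\item[\hyp{H_0'}] The function $y=R(\cdot,0)\phi(0)$ belongs to $\cC_\alpha$.
\item[\hyp{H_4}] For $x\in\cC_\phi$, the function $\cN(x)$ is strongly measurable. For $x\in\cC_\phi$ and $s\in[0,\tau]$, the map $t\mapsto F(s,x_t)$ is continuous on $\Lambda\cup[0,\tau]$, and $F(s,\cdot)$ is continuous on $\cH_\alpha$. There is $N$ such that $\|F(s,\psi)\|\le N$ for almost every $s$ and all $\psi\in\cH_\alpha$.
\end{enumerate}
Assumption \hyp{H_0} of \cite{DEE} requires in particular that $A^\alpha$ commute with $R(t,s)$. It implies \hyp{H_0'}, because then $A^\alpha y(t)=R(t,0)A^\alpha\phi(0)$.

Let $\cK$ be the closure in $\cC_\alpha$ of $\{Vf:\|f\|_\infty\le N\}$. It is convex, its elements vanish at $0$, and it is compact by Theorem \ref{compact}.

\begin{lem}\label{cont}
Under \hyp{H_2} and \hyp{H_4}, the map $x\mapsto V\cN(x)$ is continuous from $\cC_\phi$ to $\cK$.
\end{lem}

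\begin{proof}
Let $x^n\to x$ in $\cC_\phi$ and fix $s\in[0,\tau]$. By \hyp{A}, $r_n=\rho(s,x^n_s)$ tends to $r=\rho(s,x_s)$. Along a subsequence with $r_n\le0$, we have $x^n_{r_n}=\phi_{r_n}=x_{r_n}$, so $F(s,x^n_{r_n})\to F(s,x_r)$ by \hyp{H_4}. Along a subsequence with $r_n>0$, axiom \hyp{A} gives
\[
\|x^n_{r_n}-x_r\|_{\cH_\alpha}\le\kappa\|x^n-x\|_{\cC_\alpha}+\|x_{r_n}-x_r\|_{\cH_\alpha}\to0,
\]
and the same limit follows from the continuity of $F(s,\cdot)$. Thus $\cN(x^n)\to\cN(x)$ pointwise.

By dominated convergence, $V\cN(x^n)(t)\to V\cN(x)(t)$ in $X$ for every $t$. The sequence $V\cN(x^n)$ lies in the compact set $\cK$, and its only possible cluster point is $V\cN(x)$. Hence it converges to $V\cN(x)$.
\end{proof}

\begin{thm}\label{exist}
Assume \hyp{H_0'}, \hyp{H_2} and \hyp{H_4}, and let $z\mapsto u_z$ be a continuous map $\cK\to L^\infty(E)$. Then there is $z\in\cK$ such that $x=y+z+VBu_z$ is a mild solution of \eqref{eq} with control $u_z$.
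\end{thm}

\begin{proof}
The map $z\mapsto y+z+VBu_z$ is continuous from $\cK$ to $\cC_\phi$. By Lemma \ref{cont},
\[
z\mapsto V\cN(y+z+VBu_z)
\]
is a continuous map of the compact convex set $\cK$ into itself. By Schauder's theorem it has a fixed point $z$. Then $z=V\cN(x)$, that is, $x=y+V\cN(x)+VBu_z$.
\end{proof}

The next two remarks are not needed for the main theorem.

\begin{rem}\label{smooth}
If $\phi(0)\in Y$, then \hyp{H_0'} follows from \hyp{H_2} with no commutation assumption. Indeed, \eqref{id} gives $y=U(\cdot,0)\phi(0)-V[P(\cdot,0)\phi(0)]$. The first term is bounded in $Y$ and continuous in $X$, so it lies in $\cC_\alpha$ by \eqref{moment}. The second lies in $\cC_\alpha$ by Theorem \ref{compact}.
\end{rem}

\begin{rem}
The same argument gives the existence result \cite[Theorem 4.2]{DEE}. There $u\in L^\infty(E)$ is fixed, and the bound on $F$ is weakened to $\|F(s,\psi)\|\le N_r$ for $\|\psi\|_{\cH_\alpha}\le r$, with $\delta=\liminf_{r\to\infty}N_r/r$ finite. The set $\{\phi_t:t\in\Lambda\}$ is taken bounded in $\cH_\alpha$, through \cite[Lemma 2.17]{DEE}, and the smallness condition imposed there implies $\kappa\delta\|V\|<1$.

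By \hyp{A}, there is $b$ such that $\|x_t\|_{\cH_\alpha}\le b+\kappa\|z\|_{\cC_\alpha}$ whenever $x=y+z+VBu\in\cC_\phi$ and $t\in\Lambda\cup[0,\tau]$. Choose $r$ with $b+\kappa\|V\|N_r\le r$, and define $\cK$ with $N=N_r$. Then $\|\cN(x)\|_\infty\le N$ on $y+\cK+VBu$. The proofs of Lemma \ref{cont}, restricted to this set, and of Theorem \ref{exist}, with $u_z=u$, apply unchanged.
\end{rem}

\section{Approximate controllability of equation \eqref{eq}}\label{s5}

\begin{thm}\label{main}
Let $X$ and $E$ be Banach spaces. Under the standing assumptions \hyp{R_1}--\hyp{R_3}, \hyp{C_1}--\hyp{C_3} and \hyp{A}, suppose that \hyp{H_0'}, \hyp{H_2}, \hyp{H_4} and \hyp{H_5} hold. Then \eqref{eq} is approximately controllable on $[0,\tau]$.

More precisely, for $d\in X$ and $\varepsilon>0$ there are $u_1,\dots,u_m\in L^\infty(E)$, depending on $F$ and $\rho$ only through the bound $N$, such that some control in their convex hull has a mild solution with $\|x(\tau)-d\|<\varepsilon$.
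\end{thm}

\begin{proof}
For $z\in\cK$, put $k_z=d-y(\tau)-z(\tau)$. Apply Lemma \ref{select} to the compact set $S=\{k_z:z\in\cK\}$, and put $u_z=q(k_z)$. By Theorem \ref{exist}, there is $z\in\cK$ such that $x=y+z+VBu_z$ is a mild solution with control $u_z$. For this solution,
\[
\|x(\tau)-d\|=\|Lq(k_z)-k_z\|<\varepsilon .\qedhere
\]
\end{proof}

Every assumption of Theorem \ref{main} is an assumption of \cite[Theorem 5.1]{DEE} or a weakening of one, so that theorem follows in full.

\begin{rem}\label{last}
The assumptions do not give controllability on small final intervals. Take $X=\R^2$, $E=\R$, $G=0$, $F=0$, $Bu=(u,u)$ and $A(t)=\operatorname{diag}\big(1,\,1+a(t)^2\big)$ with $a(t)=(\tau/2-t)^+$. The vectors
\[
R(\tau,s)B1=e^{s-\tau}\big(1,\,e^{-a(s)^3/3}\big),\qquad 0\le s\le\tau,
\]
span $\R^2$. So \hyp{H_5} holds, as do the other assumptions on the linear part, including commutation. But $L$ maps every control supported in $[\tau/2,\tau]$ to a multiple of $(1,1)$.
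\end{rem}

\section{Application}\label{s6}

Theorem \ref{main} allows approximation in the uniform norm. Consider the following heat equation with memory and one scalar control:
\begin{equation}\label{heat}
\left\{\begin{aligned}
\partial_tz(t,\xi)&=\partial_\xi^2z(t,\xi)+\int_0^te^{s-t}\partial_\xi^2z(s,\xi)\,ds\\
&\qquad+g\Big(z\big(t-\sigma(\|z(t,\cdot)\|_\infty),\xi\big)\Big)+u(t)\mu(\xi),\\
z(t,0)&=z(t,\pi)=0,\qquad z(\theta,\cdot)=\phi(\theta)\quad(\theta\le0),
\end{aligned}\right.
\end{equation}
for $t\in[0,\tau]$ and $\xi\in[0,\pi]$. Here $g:\R\to\R$ is bounded and continuous with $g(0)=0$, the delay $\sigma:\R^+\to\R^+$ is continuous, and $\mu=\sum_{n\ge1}e^{-n^3}e_n$ with $e_n(\xi)=\sin n\xi$.

Let $X$ be the space of continuous functions on $[0,\pi]$ that vanish at both ends. Let $Aw=-w''$ on $Y=\{w\in X\cap C^2[0,\pi]:w''\in X\}$. We assume that $\phi:\,]-\infty,0]\to Y$ is bounded and uniformly continuous.

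\begin{prop}
Under these conditions, \eqref{heat} is approximately controllable on $[0,\tau]$ in $X$.
\end{prop}

\begin{proof}
Take $A(t)=A$, $G(t,s)=-e^{s-t}A$, $E=\R$, $Bu=u\mu$ and $\alpha=1/2$. Let $\cH$ be the space of bounded uniformly continuous histories with the supremum norm, which satisfies \hyp{A}. Put $F(t,\psi)=g\circ\psi(0)$ and $\rho(t,\psi)=t-\sigma(\|\psi(0)\|)$.

The operator $-A$ has spectrum $\{-n^2:n\ge1\}$ and generates a compact analytic contraction semigroup. The function $\tilde G(t)w:s\mapsto-e^{-s}Aw$ does not depend on $t$. This gives \hyp{R_1}--\hyp{R_3}, \hyp{C_1}--\hyp{C_3} and \hyp{H_2}. Remark \ref{smooth} gives \hyp{H_0'}. Assumption \hyp{H_4} follows from the boundedness of $g$ and the continuity of $g$, $\sigma$ and $\phi$.

It remains to check \hyp{H_5}. For $w=e_n$, equation \eqref{back} is a linear Volterra equation with scalar coefficients. Its unique solution is $R(t,s)e_n=a_n(t-s)e_n$, where
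\[
a_n'=-n^2(a_n+b_n),\qquad b_n'=a_n-b_n,\qquad a_n(0)=1,\quad b_n(0)=0 .
\]
Thus $a_n$ is entire and $|a_n(t)|\le e^{2n^2|t|}$ for complex $t$. Also $|a_n|\le1$ on $\R^+$, because $a_n^2+n^2b_n^2$ is nonincreasing there.

Let $x^*\in X^*$ annihilate the range of $L$, and put $c_n=e^{-n^3}x^*(e_n)$. The entire function $\sum_nc_na_n$ vanishes on $[0,\tau]$, hence everywhere. Its Laplace transform at $\lambda>0$ is
\[
\frac{\lambda+1}{\lambda+2}\sum_{n\ge1}\frac{c_n}{\zeta+n^2},\qquad \zeta=\frac{\lambda(\lambda+1)}{\lambda+2}.
\]
So the meromorphic function $\sum_nc_n/(\zeta+n^2)$ vanishes for all $\zeta>0$, and its residues $c_n$ are zero. The $e_n$ span a dense subspace of $X$, so $x^*=0$. The Hahn--Banach theorem gives \hyp{H_5}, and Theorem \ref{main} applies.
\end{proof}

\end{document}
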